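# Attainable Shrinkage Exponents of Hierarchical and Minimax Predictive Densities for a Matrix-variate Normal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which patterns of singular value shrinkage are available to a Bayesian procedure for an $r\times q$ normal mean matrix, where $q>r\ge2$. The pattern of a prior is recorded by its exponent, the vector $\alpha$ for which the marginal density behaves like $\prod_i\sigma_i^{-\alpha_i}$ in the ordered singular values. It is shown that a hierarchical normal prior with exponent $\alpha$ exists if and only if $\alpha_r\ge0$ and $\alpha_i\ge\min(\lceil\alpha_{i+1}\rceil,r-i)$ for $i<r$. This integrality condition reduces to Gindikin's when the $\alpha_i$ are equal. A minimax Bayesian predictive density with exponent $\alpha$ exists if and only if $0\le\sum_{i>k}\alpha_i\le2\{(r-k)(q-k)-2\}$ for $0\le k<r$. The exponents of superharmonic priors and of proper Bayes minimax predictive densities are also determined exactly.

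*AMS 2020 subject classifications:* Primary 62C20, 62C10; secondary 62C15, 31B05.

*Key words and phrases:* Gindikin set, hierarchical prior, Kullback-Leibler loss, minimaxity, proper Bayes, singular value shrinkage, superharmonic function.

## 1 Introduction

For a normal mean vector of dimension $q$, much of the theory of Bayesian shrinkage is organized by one number, the rate $\alpha$ in the decay $\|x\|^{-\alpha}$ of the marginal density. Scale mixtures of normals produce every $\alpha\ge0$. Superharmonic priors produce $0\le\alpha\le q-2$, minimax procedures fill Baranchik's (1970) range $0\le\alpha\le2(q-2)$, and propriety requires $\alpha\ge q$. See Strawderman (1971), Stein (1981) and Fourdrinier et al. (1998), and for prediction Komaki (2001) and George et al. (2006). A mean matrix has one such rate for each singular value, and this paper determines what the four ranges become.

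Let $X\mid\Theta\sim\mathcal N_{r\times q}(\Theta,v_xI_r\otimes I_q)$ and $Y\mid\Theta\sim\mathcal N_{r\times q}(\Theta,v_yI_r\otimes I_q)$ be independent, with known variances. Throughout, $q>r\ge2$ and $n=qr$. A predictive density $\hat p(Y\mid X)$ is judged by the Kullback-Leibler (KL) risk
$$R_{KL}(\Theta,\hat p)=\mathrm E\Big[\log\frac{p(Y\mid\Theta)}{\hat p(Y\mid X)}\Big].$$
Write $P_v$ for convolution with $\mathcal N_{r\times q}(0,vI_r\otimes I_q)$. A proper or improper prior $\pi$ has marginal density $m_\pi(\cdot\,;v)=P_v\pi$ and Bayesian predictive density $\hat p_\pi$. The uniform prior gives $\hat p_U$, which is minimax with constant risk (George et al., 2006).

Denote the singular values of $W\in\mathbb R^{r\times q}$ by $\sigma_1(W)\ge\dots\ge\sigma_r(W)$ and its Frobenius norm by $\|W\|$. For $\alpha\in\mathbb R^r$, put
$$\rho_\alpha(W)=\prod_{i=1}^r\{1\vee\sigma_i(W)\}^{-\alpha_i},\qquad L(W)=\log(e+\|W\|).$$
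A positive function $g$ is said to have *exponent* $\alpha$ if for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that
$$|\log g(W)-\log\rho_\alpha(W)|\le\varepsilon L(W)+C_\varepsilon\quad\text{for all }W.\tag{1.1}$$
A prior $\pi$, and also $\hat p_\pi$, has exponent $\alpha$ if $m_\pi(\cdot\,;v_x)$ does.

The exponent measures shrinkage. If $\pi$ depends only on singular values, the posterior mean keeps the singular vectors of $X$ and replaces $\sigma_i$ by
$$\sigma_i-v_x\frac{\phi_i}{\sigma_i},\qquad\phi_i=-\frac{\partial\log m_\pi(X;v_x)}{\partial\log\sigma_i}.\tag{1.2}$$
Thus $\alpha_i$ is the long-run average of $\phi_i$ on the logarithmic scale. For comparison, the Efron-Morris (1972) estimator has $\phi_i=q-r-1$, and Stein's (1973) improvement has $\phi_i=q+r-2i-1$.

Earlier work treats particular families of priors. Stein's harmonic prior has exponent $(n-2,0,\dots,0)$, and a power of a Schatten norm (Li et al., 2024) also has only its first exponent nonzero. The determinantal priors of Matsuda and Komaki (2015) and Matsuda and Strawderman (2022) have equal exponents, at most $q-r-1$. The scalar shrinkage added by Matsuda et al. (2023) raises the first of these. Hierarchical priors for estimation were studied by Berger et al. (2005) and Tsukuma (2008).

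Our question comes from Tsukuma and Kubokawa (2017), who gave two separate constructions. The first is a hierarchical prior with a matrix-variate beta second stage. It has equal exponents, and they showed that it can be proper and minimax for arbitrary variances when $q>5r+1$. The second is the prior $\prod_i\sigma_i^{-\alpha_i}$ with unequal exponents. They proved it superharmonic for decreasing nonnegative $\alpha_i\le(q+r-2i-1)/2$, which is half of Stein's constants. Which unequal exponents can a hierarchical prior produce, and which exponents are compatible with minimaxity at all?

The purpose of this paper is to answer both questions by necessary and sufficient conditions, with no parametric form or invariance assumed of the prior. Let
$$s_k(\alpha)=\sum_{i>k}\alpha_i,\qquad n_k=(r-k)(q-k),$$
so that $n_k$ is the codimension of the matrices of rank $k$. Define
$$\begin{aligned}
\mathcal A&=\{\alpha:\ \alpha_r\ge0,\ \ \alpha_i\ge\min(\lceil\alpha_{i+1}\rceil,\,r-i)\ \text{ for }1\le i<r\},\\
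\mathcal B&=\{\alpha:\ 0\le s_k(\alpha)\le n_k-2\ \text{ for }0\le k<r\},\\
\mathcal P&=\{\alpha:\ \alpha_1+\dots+\alpha_k\ge k(q+r-k)\ \text{ for }1\le k\le r\}.
\end{aligned}$$

Section 2 collects facts on the KL risk and some integral estimates. Section 3 shows that the exponents of hierarchical priors form the nonconvex set $\mathcal A$. Section 4 shows that those of superharmonic priors form $\mathcal B$, and those of superharmonic hierarchical priors form $\mathcal A\cap\mathcal B$. Section 5 shows that the exponents of minimax Bayesian predictive densities form $2\mathcal B$, and those of proper Bayes minimax ones form $2\mathcal B\cap\mathcal P$. None of these sets depends on $v_x$ or $v_y$.

## 2 Preliminaries

Below, $c$ and $C$ are positive constants that may depend on $r$, $q$, the variances and the exponents. A dyadic number is an integer power of two.

### 2.1 Exponents and the Kullback-Leibler risk

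**Lemma 2.1.** *The following hold, with constants in (1.1) that are uniform for $v$ in compact subsets of $(0,\infty)$.*

(i) *If $g$ has exponent $\alpha$, then so do $P_vg$ and $\exp(P_v\log g)$.*

(ii) *If a prior $\pi$ has exponent $\alpha$, then so does $m_\pi(\cdot\,;v)$ for every $v>0$.*

**Proof.** Since $|\sigma_i(W+Z)-\sigma_i(W)|\le\|Z\|$, both $\log\rho_\alpha$ and $L$ change by at most $C\log(1+\|Z\|)$ when $W$ is replaced by $W+Z$. This gives (i), and hence (ii) for $v\ge v_x$.

For fixed $W$, the function $M(v)=v^{n/2}m_\pi(W;v)$ is increasing in $v$ and log-convex in $1/v$. For $v<v_x$ there is therefore $\eta\in(0,1)$, free of $W$, such that
$$M(v)\le M(v_x)\le M(v)^\eta M(2v_x)^{1-\eta}.$$
This gives the remaining case. Uniformity in (ii) follows from monotonicity of $M$. $\Box$

Let $v_w=(1/v_x+1/v_y)^{-1}$ and $\ell_v=\log m_\pi(\cdot\,;v)$. Write $\nabla$ and $\Delta$ for the gradient and the Laplacian on $\mathbb R^{r\times q}=\mathbb R^n$.

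**Lemma 2.2.** *If $\pi$ has an exponent, then*
$$R_{KL}(\Theta,\hat p_\pi)-R_{KL}(\Theta,\hat p_U)=\frac12\int_{v_w}^{v_x}P_v\big[2\Delta\ell_v+\|\nabla\ell_v\|^2\big](\Theta)\,dv.$$

**Proof.** This is the identity of George et al. (2006) and Brown et al. (2008, Theorem 1), written with Stein's unbiased risk estimate. Every derivative of $m_\pi(\cdot\,;v)$ is bounded by a multiple of $m_\pi(\cdot\,;2v)$. By Lemma 2.1, $\ell_v$ and its derivatives therefore grow at most polynomially, uniformly on $[v_w,v_x]$, so the integrability conditions hold. $\Box$

### 2.2 Integration of functions of singular values

Put $d_i=q+r-2i+1$. Then $\sum_{i>k}d_i=n_k$ and $\sum_{i\le k}d_i=n-n_k=k(q+r-k)$. Under Lebesgue measure the singular values have density proportional to $\prod_i\sigma_i^{q-r}\prod_{i<j}(\sigma_i^2-\sigma_j^2)$. Hence
$$\mathrm{vol}\{W:\sigma_i(W)\le u_i\text{ for all }i\}\le C\prod_iu_i^{d_i}.\tag{2.1}$$
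For $0\le k\le r$ and large $R$, let
$$E_k=\{W:\ R\le\sigma_i(W)\le2R\text{ for }i\le k,\ \ \sigma_i(W)\le1\text{ for }i>k\}.$$
Restricting $\sigma_i/R$ for $i\le k$, and $\sigma_i$ for $i>k$, to fixed disjoint closed intervals gives
$$\mathrm{vol}(E_k)\ge cR^{n-n_k}.\tag{2.2}$$

**Lemma 2.3.** *Let $Z$ be uniform on the cube $\mathcal C=[-1,1]^{r\times q}$, and let $M=W+tZ$ with $t\ge1$.*

(i) *For any index set $I$ and any $\varepsilon_i>0$,*
$$\Pr\{\sigma_i(M)\le\varepsilon_it\text{ for all }i\in I\}\le C\prod_{i\in I}\varepsilon_i^{d_i}.$$

(ii) *If $s_k(b)\le n_k$ for $0\le k<r$, then*
$$\mathrm E[\rho_b(M)]\le C(1+\log t)^r\prod_i\{t\vee\sigma_i(W)\}^{-b_i}.$$

**Proof.** Apply Gaussian elimination with complete pivoting. After permuting rows and columns,
$$M=T_1(\mathrm{diag}(p_1,\dots,p_r),0)T_2,$$
where $T_1$ and $T_2$ are unit triangular with entries bounded by one. The pivot $p_i$ is an entry of largest modulus in the Schur complement left after $i-1$ steps, and $|p_{i+1}|\le2|p_i|$. As $T_1^{-1}$ and $T_2^{-1}$ are bounded, $|p_i|\le C\min_{j\le i}|p_j|\le C\sigma_i(M)$.

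On the event in (i), for each $i\in I$, the $d_i$ entries in the first row and column of that Schur complement are thus bounded by $C\varepsilon_it$. For fixed permutations, they are the corresponding entries of $M$ minus functions of its first $i-1$ rows and columns. Given those rows and columns, the bound has probability at most $C\varepsilon_i^{d_i}$. Successive conditioning and summation over the permutations prove (i).

For (ii), write $1\vee\sigma_i(M)=\eta_i\{t\vee\sigma_i(M)\}$, where $1\ge\eta_1\ge\dots\ge\eta_r\ge1/t$. The factor in braces is within a constant factor of $t\vee\sigma_i(W)$. Round each $\eta_i$ up to a dyadic number $\varepsilon_i$, and set $\varepsilon_0=1$. There are at most $C(1+\log t)^r$ outcomes. By (i) with $I=\{i:\varepsilon_i<1\}$, each contributes to $\mathrm E[\prod_i\eta_i^{-b_i}]$ at most
$$C\prod_i\varepsilon_i^{d_i-b_i}=C\prod_{k=0}^{r-1}(\varepsilon_{k+1}/\varepsilon_k)^{n_k-s_k(b)}\le C.\qquad\Box$$

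**Remark 2.1.** Suppose that all $\alpha_i\ge0$ and $s_k(\alpha)<n_k$ for $k<r$. The prior $\prod_i\sigma_i^{-\alpha_i}$ is at least $\rho_\alpha$. The last argument, with $t=1$ and $\eta_i=1\wedge\sigma_i(M)$, yields a convergent geometric series and bounds the average of this prior over $W+\mathcal C$ by $C\rho_\alpha(W)$. So it has exponent $\alpha$. A factor $\|\Theta\|^{-\beta}$ is comparable to $\sigma_1^{-\beta}$ and can be absorbed in $\alpha_1$. $\Box$

Next let $t_1\ge\dots\ge t_r>0$ and $\sigma_1\ge\dots\ge\sigma_r\ge0$. Put $S=\mathrm{diag}(\sigma_i)$ and $D=\mathrm{diag}(1/t_j)$, and let $H$ be uniform on the orthogonal group of order $r$. Define
$$K(t,\sigma)=\mathrm E\big[e^{-\|SHD\|^2/2}\big],\qquad F(t,\sigma)=\prod_{i=1}^r\prod_{j=1}^r\Big(1\vee\frac{\sigma_i}{t_j}\Big)^{-1}.$$
Sharp estimates for such orbital integrals are due to Graczyk and Sawyer (2021). We need only a weaker version, which has a short proof.

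**Lemma 2.4.**

(i) *$K(t,\sigma)\le CF(t,\sigma)\exp\{-\sum_i\sigma_i^2/(4t_i^2)\}$.*

(ii) *If $\sigma_i\le t_i$ for all $i$, then $K(t,\sigma)\ge cF(t,\sigma)$.*

**Proof.** Let $G=(g_{ij})$ be an $r\times r$ standard normal matrix. Write $G=HT$, where $T$ is lower triangular with positive diagonal and is independent of $H$. Since the $t_j$ decrease, $\|D^{-1}T'D\|\le\|T'\|$ for every lower triangular $T'$. Hence
$$\|SGD\|\le\|SHD\|\,\|G\|,\qquad\|SHD\|\le\|SGD\|\,\|G^{-1}\|.\tag{2.3}$$
The first inequality and independence give
$$\Pr(\|G\|\le1)\,\mathrm E\big[e^{-\|SHD\|^2/4}\big]\le\mathrm E\big[e^{-\|SGD\|^2/4}\big]=\prod_{i,j}\Big(1+\frac{\sigma_i^2}{2t_j^2}\Big)^{-1/2}\le CF(t,\sigma).$$
The matrix $(h_{ij}^2)$ is doubly stochastic, so the rearrangement inequality gives $\|SHD\|^2\ge\sum_i\sigma_i^2/t_i^2$. These two facts prove (i).

For (ii), consider the event that $|g_{ij}-\delta_{ij}|\le(2r)^{-1}(1\vee\sigma_i/t_j)^{-1}$ for all $i,j$. Its probability is at least $cF(t,\sigma)$. On this event $\|G-I_r\|\le1/2$ and $\|SGD\|\le\sqrt r+1/2$, so $\|SHD\|\le C$ by (2.3). $\Box$

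## 3 Exponents of hierarchical priors

A prior is called *hierarchical* if $\Theta\mid V\sim\mathcal N_{r\times q}(0,V\otimes I_q)$, where $V$ has a proper or improper distribution on the positive definite matrices. Equivalently,
$$\pi(\Theta)=\int\exp\{-\mathrm{tr}(\Lambda\Theta\Theta^\top)/2\}\,\mu(d\Lambda)\tag{3.1}$$
for a measure $\mu$ on those matrices. This is the class of Tsukuma and Kubokawa (2017, Section 3.1) with an arbitrary second stage. It is closed under products and convolutions.

### 3.1 An integrality condition

**Theorem 3.1.** *There exists a hierarchical prior with exponent $\alpha$ if and only if $\alpha\in\mathcal A$.*

For $r=2$, the condition says that either $\alpha_2=0$ and $\alpha_1\ge0$, or $\alpha_2>0$ and $\alpha_1\ge1$. In general, any positive exponent on one singular value, however small, forces an exponent of at least one on each larger singular value.

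**Corollary 3.1.** *There exists a hierarchical prior with exponent $(a,\dots,a)$ if and only if $a\in\{0,1,\dots,r-1\}\cup(r-1,\infty)$.*

This is the set of $a$ for which $(\det\Sigma)^{-a/2}$ is the Laplace transform of a positive measure (Gindikin, 1975; Faraut and Korányi, 1994, Chapter VII). The gaps in Gindikin's set therefore persist when equality is relaxed to (1.1).

**Proof of necessity in Theorem 3.1.** The marginal density has the form (3.1), and its mixing measure is finite because $m_\pi(0;v_x)<\infty$. Averaging over $W\mapsto HW$ preserves (1.1) and gives
$$\bar m(\sigma)=\int K(t,\sigma)\,\bar\mu(dt),$$
where the $t_j^{-2}$ are the eigenvalues of $\Lambda$ and $\bar\mu$ is finite. Write $R^z=(R^{z_1},\dots,R^{z_r})$. For $z_1>\dots>z_r>0$,
$$\bar m(R^z)=R^{-\sum_i\alpha_iz_i+o(1)}\qquad(R\to\infty).\tag{3.2}$$

Fix $x_i=3(r-i+1)$. To each $t$ attach the vector $(\log t_j/\log R)_j$, with coordinates truncated to $[0,x_1+2]$. Divide this cube into $O((\log R)^r)$ cells of side at most $1/\log R$. Let $Q_R$ be the set of $t$ attached to the cell that contributes most to $\bar m(R^x)$. Then
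$$\int_{Q_R}K(t,R^x)\,\bar\mu(dt)=R^{-\sum_i\alpha_ix_i+o(1)}.\tag{3.3}$$
Along a sequence $R\to\infty$, the chosen cells converge to a point $y$ with $y_1\ge\dots\ge y_r$.

If $y_i<x_i$ for some $i$, Lemma 2.4(i) and finiteness of $\bar\mu$ make the left side of (3.3) smaller than every power of $R$. Hence $y_i\ge x_i$ for all $i$.

Consider $z$ with $\max_i|z_i-x_i|\le1$. Uniformly on $Q_R$,
$$F(t,R^z)=R^{-\sum_{i,j}(z_i-y_j)_++o(1)}.$$
Define
$$\Phi(z)=\sum_i\Big\{\alpha_iz_i-\sum_j(z_i-y_j)_+\Big\}.$$
Lemma 2.4(i) and (3.3) give $\bar\mu(Q_R)\ge R^{-\Phi(x)+o(1)}$. If $z_i<y_i$ for all $i$, Lemma 2.4(ii) and (3.2) give $\bar\mu(Q_R)\le R^{-\Phi(z)+o(1)}$. Therefore $\Phi(z)\le\Phi(x)$. By continuity, this remains true if only $z_i\le y_i$ for all $i$.

Decreasing $z_i$ from $x_i$ shows that
$$\alpha_i\ge\#\{j:y_j<x_i\}.\tag{3.4}$$
In particular $\alpha_r\ge0$. Let $M_i=\#\{j:y_j\le x_i\}$. If $y_i>x_i$, we may also increase $z_i$, which gives $\alpha_i\le M_i$ and so $\lceil\alpha_i\rceil\le M_i$. If $y_i=x_i$, then $M_i\ge r-i+1$. In either case $M_i\ge\min(\lceil\alpha_i\rceil,r-i+1)$. Since $x_{i+1}<x_i$, (3.4) yields
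$$\alpha_i\ge M_{i+1}\ge\min(\lceil\alpha_{i+1}\rceil,r-i).\qquad\Box$$

The proof also restricts the limiting form of hierarchical Bayes estimators.

**Corollary 3.2.** *Let $\pi$ be an orthogonally invariant hierarchical prior with finite marginal density. Suppose that the factors $\phi_i$ in (1.2) converge to finite limits $\alpha_i$ when $\sigma_r$ and all ratios $\sigma_j/\sigma_{j+1}$ tend to infinity. Then $\alpha\in\mathcal A$.*

**Proof.** Integrating $d\log\bar m(R^z)/d\log R=-\sum_iz_i\phi_i$ gives (3.2), which is the only consequence of (1.1) used above. $\Box$

**Remark 3.1.** The set $\mathcal A$ differs from Gindikin's vector-parameter set for powers of principal minors. For $r=3$ and $z=(z_1,z_2,0)^\top$, the Laplace transform $\int e^{-z^\top\Sigma z}z_2^4\,dz_1dz_2$ is proportional to $\Sigma_{11}^{-1/2}(\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11})^{-5/2}$. Nevertheless $(1,5,0)\notin\mathcal A$. $\Box$

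### 3.2 Construction of hierarchical priors

The following proposition and Lemma 2.1 prove sufficiency in Theorem 3.1. The logarithmic factor in the upper bound is used in Section 4.

**Proposition 3.1.** *For every $\alpha\in\mathcal A$ there is a hierarchical prior density $\tau$ such that*
$$c\rho_\alpha L^{-3r-2}\le\tau\le C\rho_\alpha L^{-2r-2}.\tag{3.5}$$

**Proof.** Set $N_1=r$, $N_{r+1}=0$ and $N_i=\min(\lceil\alpha_i\rceil,r-i+1)$ for $2\le i\le r$. Since $\alpha\in\mathcal A$, we have $\alpha_i\ge N_{i+1}$, and consequently $N_1\ge\dots\ge N_{r+1}$. For each $i$, either $\alpha_i\le N_i$ or $N_i=r-i+1$.

Given dyadic numbers $u_1\ge\dots\ge u_r\ge1$, define $t=t(u)$ by
$$t_j=u_i\quad\text{for }r-N_i<j\le r-N_{i+1}.$$
Then $t_j\ge u_j$ for all $j$, because $N_i\le r-i+1$. Moreover $t_i=u_i$ whenever $N_i=r-i+1$, and in particular $t_1=u_1$. The function
$$B_u(\Theta)=\frac{K(t,\sigma(\Theta))}{F(t,u)}\prod_iu_i^{-\alpha_i}$$
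has the form (3.1).

Let $g(s)=\prod_j(1\vee s/t_j)^{-1}$. We claim that, for all $s>0$ and all $i$,
$$\frac{g(s)}{g(u_i)}\,e^{-s^2/(8t_i^2)}\le C\Big(\frac{u_i}s\Big)^{\alpha_i}.\tag{3.6}$$
At most $N_{i+1}$ of the $t_j$ are less than $u_i$. Thus, for $s\le u_i$,
$$g(s)/g(u_i)\le(u_i/s)^{N_{i+1}}\le(u_i/s)^{\alpha_i}.$$
At least $N_i$ of the $t_j$ are at most $u_i$. Thus, for $s>u_i$, we have $g(s)/g(u_i)\le(u_i/s)^{N_i}$. This proves (3.6) if $\alpha_i\le N_i$. Otherwise $t_i=u_i$, and the exponential factor proves it.

Put $\bar\sigma_i=1\vee\sigma_i(\Theta)$. As all $t_j\ge1$, replacing $\sigma$ by $\bar\sigma$ changes the bound in Lemma 2.4(i) by at most a constant factor. Applying (3.6) with $s=\bar\sigma_i$ for each $i$ gives
$$B_u(\Theta)\le C\rho_\alpha(\Theta)\,e^{-\bar\sigma_1^2/(8u_1^2)}.$$
If each $u_i$ is the least dyadic number not below $\bar\sigma_i$, then $\sigma_i\le u_i\le t_i$, and Lemma 2.4(ii) gives $B_u(\Theta)\ge c\rho_\alpha(\Theta)$.

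Now take
$$\tau=\sum_u(1+\log_2u_1)^{-3r-2}B_u.$$
The single term just described gives the lower bound in (3.5). At most $(1+j)^{r-1}$ vectors $u$ have $u_1=2^j$, so
$$\tau\le C\rho_\alpha\sum_{j\ge0}(1+j)^{-2r-3}\exp\{-\bar\sigma_1^2/(8\cdot4^j)\}.$$
The terms with $4^j\ge\bar\sigma_1$ sum to at most $CL^{-2r-2}$, and the others to at most $Ce^{-\bar\sigma_1/8}$. This gives the upper bound. $\Box$

## 4 Exponents of superharmonic priors

We first find the restrictions that superharmonicity imposes.

**Lemma 4.1.** *If a smooth positive superharmonic function $f$ has exponent $a$, then $a\in\mathcal B$.*

**Proof.** Fix $0\le k<r$, write $s_k=s_k(a)$, and let $R\to\infty$. Let $J_k$ be the $r\times q$ matrix whose first $k$ diagonal entries are one and whose other entries are zero. Uniformly,
$$f=R^{s_k-s_0+o(1)}\ \text{ on }E_k,\qquad f=R^{-s_0+o(1)}\ \text{ on }\{W:\|W-RJ_r\|\le R/2\}.\tag{4.1}$$
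The second set occupies a fixed fraction of the ball of radius $2\sqrt rR$ about $RJ_k\in E_k$. The mean value inequality gives $R^{s_k-s_0+o(1)}\ge R^{-s_0+o(1)}$, so $s_k\ge0$.

For the upper bound, consider the Newtonian potential
$$g(W)=\int_{E_k}\|W-Z\|^{2-n}\,dZ.$$
Lemma 2.3(i) gives $\mathrm{vol}\{E_k\cap(W+t\mathcal C)\}\le Ct^{n-n_k}$ for $t\ge1$. Split the integral according to the dyadic size of $\|W-Z\|$, treating all distances above $R^3$ together. Since $n_k\ge2$ and $n\ge6$,
$$\sup g\le C+C\sum_{\substack{t\text{ dyadic}\\1\le t\le2R^3}}t^{2-n_k}+CR^{3(2-n)}R^n\le C\log R.$$
On the other hand, (2.2) gives $g(RJ_r)\ge cR^{2-n_k}$.

The function $g$ is continuous, is harmonic off $E_k$ and vanishes at infinity. By the minimum principle, $f\ge(\min_{E_k}f)\,g/\sup g$ everywhere. Evaluating at $RJ_r$ and using (4.1), we obtain $-s_0\ge s_k-s_0+2-n_k$, that is, $s_k\le n_k-2$. $\Box$

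For the converse we use the smoothed Newtonian kernel
$$\kappa(W)=(\lambda+\|W\|^2)^{-(n-2)/2},\qquad\lambda=3(n-1)(n-2)v_x.$$
The value of $\lambda$ matters only in Section 5. Every derivative of $\kappa$ is bounded by a multiple of $\kappa$, and
$$\Delta\kappa=-n(n-2)\lambda\,(\lambda+\|W\|^2)^{-2}\kappa.\tag{4.2}$$
Hence $\kappa*\tau$ is smooth and superharmonic whenever $\tau\ge0$ and the convolution is finite. Also, $\kappa$ is a scale mixture of normal densities, so $\kappa*\tau$ is hierarchical if $\tau$ is.

**Proposition 4.1.** *For every $a\in\mathcal B$ there is a positive function $\tau$ such that $f=\kappa*\tau$ satisfies*
$$c\rho_aL^{-3r-2}\le f\le C\rho_a.$$
*Moreover, $f$ is hierarchical if $a\in\mathcal A$, and square integrable if $2a\in\mathcal P$.*

**Proof.** Let $i_0$ be the last index with $a_{i_0}\ne0$, and let $i_0=1$ if $a=0$. We choose $b=a+\xi$ with
$$\xi_i\ge0,\qquad\sum_i\xi_i=2,\qquad\xi_i=0\ \text{ for }i<i_0,\tag{4.3}$$
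and a function $\tau$ satisfying (3.5) with $b$ in place of $\alpha$. If $a\notin\mathcal A$, take $\xi=(0,\dots,0,2)$ and $\tau=\rho_bL^{-2r-2}$.

If $a\in\mathcal A$, go through the coordinates $i_0,\dots,r-1$ in order. Raise each one that is below one up to one, stopping when the total increase reaches two. Add any unused amount to coordinate $r$. When $i_0\ge2$, this does not change $\min(\lceil a_{i_0}\rceil,r-i_0+1)$, so the conditions of $\mathcal A$ with $i<i_0$ still hold. For $i\ge i_0$, the number $\min(\lceil b_{i+1}\rceil,r-i)$ is zero or one, and in the latter case $b_i\ge1$. Thus $b\in\mathcal A$, and Proposition 3.1 supplies a hierarchical $\tau$.

*Lower bound.* Let $t=1\vee\sigma_{i_0}(W)$ and $\|Z\|\le t/2$. For $i\le i_0$, the number $1\vee\sigma_i(W+Z)$ is within a factor two of $1\vee\sigma_i(W)$. For $i\ge i_0$, it is at most $2t$. By (4.3), $\rho_b(W+Z)\ge ct^{-2}\rho_a(W)$. Furthermore, $\kappa(Z)\ge ct^{2-n}$ and $L(W+Z)\le CL(W)$. Integrating over these $Z$ gives the lower bound.

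*Upper bound.* Let $\psi_W(t)=\prod_i\{t\vee\sigma_i(W)\}^{-a_i}$. The slopes of $\log\psi_W$ as a function of $\log t$ are among the numbers $-s_k(a)\le0$. Hence $\psi_W(t)\le\rho_a(W)$ for $t\ge1$. Since $s_k(b)\le s_k(a)+2\le n_k$, Lemma 2.3(ii) and (4.3) yield
$$t^{2-n}\int_{W+t\mathcal C}\rho_b\le C(1+\log t)^r\psi_W(t),\qquad t\ge1.\tag{4.4}$$
For $R\ge e$, let $f_R=\kappa*(\rho_b1_{\{\|\cdot\|\le R\}})$. Summing (4.4) over dyadic $t\in[1,6R]$ gives
$$f_R(W)\le C(\log R)^{r+1}\rho_a(W)\qquad\text{for }\|W\|\le2R.\tag{4.5}$$
Using (4.4) at the origin with $t=R$ gives
$$f_R(W)\le C(\log R)^rR^{n-2-s_0(a)}\|W\|^{2-n}\qquad\text{for }\|W\|>2R.\tag{4.6}$$
Since $s_0(a)\le n-2$ and $\|W\|^{-s_0(a)}=\psi_W(\|W\|)\le\rho_a(W)$ in the second range, the bound in (4.5) holds for all $W$. Put $R_j=\exp(2^j)$. The upper bound on $\tau$ implies
$$f\le C\sum_{j\ge1}2^{-j(2r+2)}f_{R_j},\tag{4.7}$$
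and therefore $f\le C\rho_a$.

*Square integrability.* Let $2a\in\mathcal P$. For dyadic $u_1\ge\dots\ge u_r\ge u_{r+1}=1$,
$$\prod_iu_i^{d_i-2a_i}=\prod_{k=1}^r(u_k/u_{k+1})^{\sum_{i\le k}(d_i-2a_i)}\le1.$$
A dyadic decomposition and (2.1) now give $\int_{\|W\|\le2R}\rho_a^2\le C(\log R)^r$. As $n>4$, the square of the right side of (4.6) has integral at most $C(\log R)^{2r}R^{n-2s_0(a)}$ over $\|W\|>2R$, and $2s_0(a)\ge n$. Thus $\int f_R^2\le C(\log R)^{3r+2}$, so the series (4.7) converges in $L^2$. $\Box$

**Theorem 4.1.** *There exists a superharmonic prior with exponent $\alpha$ if and only if $\alpha\in\mathcal B$. There exists one that is also hierarchical if and only if $\alpha\in\mathcal A\cap\mathcal B$.*

**Proof.** The marginal density of a superharmonic prior with an exponent is smooth and superharmonic. Necessity thus follows from Lemma 4.1 and Theorem 3.1. Sufficiency follows from Proposition 4.1 and Lemma 2.1. $\Box$

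**Example 4.1.** For $\beta\ge0$, consider Stein's constants with additional scalar shrinkage:
$$\alpha_1=q+r-3+\beta,\qquad\alpha_i=q+r-2i-1\quad(i\ge2).\tag{4.8}$$
Since $\alpha_i\ge r-i$, this vector is in $\mathcal A$. We have $s_0(\alpha)=n-2r+\beta$ and $s_k(\alpha)=n_k-2(r-k)$ for $k\ge1$. Hence $\alpha\in\mathcal B$ exactly when $\beta\le2(r-1)$.

The full constants of Stein are therefore attained by a superharmonic hierarchical prior. The endpoint $\beta=2(r-1)$ is the exponent of the prior $\pi_{MS2}$ of Tsukuma and Kubokawa (2017), although $\pi_{MS2}$ itself is not superharmonic. $\Box$

**Example 4.2.** Let $q\ge r+2$. The exponent $(0,\dots,0,q-r-1)$ shrinks only the smallest singular value. It lies in $\mathcal B$ but not in $\mathcal A$, so it is attained by a superharmonic prior and by no hierarchical prior. The same is true of $(-1,0,\dots,0,1)$, which expands the largest singular value. $\Box$

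## 5 Minimax and proper Bayes minimax predictive densities

This section shows that the exponents of minimax priors are exactly twice those of superharmonic functions. One direction converts the risk inequality into a differential inequality, in the spirit of Brown (1988).

**Lemma 5.1.** *If $\pi$ has exponent $\alpha$ and $\hat p_\pi$ is minimax, then some smooth positive superharmonic function has exponent $\alpha/2$.*

**Proof.** Define
$$U=\frac1{v_x-v_w}\int_{v_w}^{v_x}P_v\ell_v\,dv.$$
By Lemma 2.1, $e^{U/2}$ has exponent $\alpha/2$. The growth bounds in the proof of Lemma 2.2 permit differentiation under the integrals. Jensen's inequality and Lemma 2.2 give
$$2\Delta U+\|\nabla U\|^2\le\frac1{v_x-v_w}\int_{v_w}^{v_x}P_v\big[2\Delta\ell_v+\|\nabla\ell_v\|^2\big]\,dv\le0.$$
The left side equals $4e^{-U/2}\Delta e^{U/2}$. $\Box$

For the other direction we verify Stein's (1981) condition that the square root of the marginal density be superharmonic. Fourdrinier et al. (1998) used this condition to construct proper Bayes minimax estimators. Bhagwat et al. (2026) secured it for finite mixtures by flattening the components. Here the flattening is supplied by $\lambda$.

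We use the following consequence of Brascamp and Lieb (1976, Theorem 4.1). If a probability density is proportional to $e^{-V}$ and the Hessian of $V$ is at least $\gamma I$ with $\gamma>0$, then $\mathrm{Var}(\varphi)\le\gamma^{-1}\mathrm E\|\nabla\varphi\|^2$ for smooth $\varphi$ of finite variance.

**Lemma 5.2.** *Let $\tau\ge0$ be such that $f=\kappa*\tau$ is positive and finite, and let $\pi=f^2$. Then $2\Delta\ell_v+\|\nabla\ell_v\|^2\le0$ for all $0<v\le v_x$.*

**Proof.** Regard matrices as vectors in $\mathbb R^n$, and put $h=\log f$. All derivatives of $h$ of positive order are bounded, which justifies the differentiations below.

For fixed $\Theta$, let $\langle\cdot\rangle$ denote expectation over $z$ with density $\kappa(z)\tau(\Theta-z)/f(\Theta)$. Put $\omega=\lambda+\|z\|^2$ and $A=\langle\omega^{-1}\rangle\le1/\lambda$. By (4.2) and Jensen's inequality,
$$-\Delta f/f\ge n(n-2)\lambda A^2.\tag{5.1}$$
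Direct differentiation shows that the Hessian of $h$ is
$$\nabla^2h=(n-2)(B-AI_n),\qquad B=n\Big\langle\frac{zz^\top}{\omega^2}\Big\rangle-(n-2)\Big\langle\frac z\omega\Big\rangle\Big\langle\frac z\omega\Big\rangle^\top.$$
Here $B$ is positive semidefinite and $\mathrm{tr}\,B\le nA$. Thus
$$\|B-AI_n\|^2\le(\mathrm{tr}\,B)^2-2A\,\mathrm{tr}\,B+nA^2\le n(n-1)A^2.$$
Together with (5.1) and the choice of $\lambda$, these bounds give
$$\nabla^2h\preceq\frac1{3v_x}I_n,\qquad3v_x\|\nabla^2h\|^2\le-\frac{\Delta f}f.\tag{5.2}$$

Let $\mathrm E_W$ denote expectation under the posterior density, which is proportional to $\exp\{2h(\Theta)-\|W-\Theta\|^2/(2v)\}$. With $m=P_v\pi$, we have
$$\nabla m/m=2\mathrm E_W[\nabla h],\qquad\Delta m/m=2\mathrm E_W[\Delta f/f+\|\nabla h\|^2].$$
It follows that
$$2\Delta\ell_v+\|\nabla\ell_v\|^2=4\mathrm E_W[\Delta f/f]+4\mathrm E_W\big\|\nabla h-\mathrm E_W[\nabla h]\big\|^2.\tag{5.3}$$
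By (5.2), the negative log posterior has Hessian at least $I_n/(3v_x)$. Applying the Brascamp-Lieb bound to each coordinate of $\nabla h$ yields
$$\mathrm E_W\big\|\nabla h-\mathrm E_W[\nabla h]\big\|^2\le3v_x\mathrm E_W\|\nabla^2h\|^2\le-\mathrm E_W[\Delta f/f].$$
Hence (5.3) is nonpositive. $\Box$

**Theorem 5.1.** *Fix any $v_x,v_y>0$.*

(i) *There exists a minimax Bayesian predictive density with exponent $\alpha$ if and only if*
$$0\le\sum_{i>k}\alpha_i\le2\{(r-k)(q-k)-2\},\qquad k=0,\dots,r-1.\tag{5.4}$$

(ii) *There exists one that is proper Bayes, and hence admissible, if and only if (5.4) holds and*
$$\sum_{i\le k}\alpha_i\ge k(q+r-k),\qquad k=1,\dots,r.\tag{5.5}$$

*In both parts the prior can be chosen free of $v_y$. It can be chosen hierarchical if $\alpha/2\in\mathcal A$, and in particular if $\alpha_i\ge2(r-i)$ for all $i$.*

**Proof.** Condition (5.4) says that $\alpha/2\in\mathcal B$, so it is necessary by Lemmas 5.1 and 4.1. If $\pi$ is a probability measure, (2.2) gives
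$$1\ge\int_{E_k}m_\pi(W;v_x)\,dW\ge R^{k(q+r-k)-\sum_{i\le k}\alpha_i+o(1)}.$$
Letting $R\to\infty$ proves (5.5).

Conversely, assume (5.4). Take $f$ from Proposition 4.1 with $a=\alpha/2$, and set $\pi=f^2$. This prior has exponent $\alpha$ by Lemma 2.1, and $\hat p_\pi$ is minimax for every $v_y$ by Lemmas 5.2 and 2.2. If $\alpha/2\in\mathcal A$, then $f$ is hierarchical, and so is $f^2$. Under (5.5), $\pi$ is integrable. Then $\hat p_\pi$ is the unique Bayes rule for a proper prior and has finite Bayes risk, so it is admissible. $\Box$

**Corollary 5.1.** *A minimax Bayesian predictive density with exponent $(a,\dots,a)$ exists if and only if $0\le a\le2(q-r-1)$. A proper Bayes minimax one exists if and only if $q+r-1\le a\le2(q-r-1)$, and its prior can then be taken hierarchical. Thus proper Bayes minimaxity with equal exponents is possible exactly when $q\ge3r+1$.*

**Proof.** With $j=r-k$, condition (5.4) reads $0\le a\le2(q-r+j-2/j)$, which is most restrictive at $j=1$. Condition (5.5) is most restrictive at $k=1$. Finally, $q+r-1\ge2(r-1)$. $\Box$

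This replaces the sufficient condition $q>5r+1$ of Tsukuma and Kubokawa (2017) by an exact one over all priors with equal exponents. Unequal exponents remove the restriction.

**Example 5.1.** The vector (4.8) satisfies $\alpha_i\ge2(r-i)$. It satisfies (5.4) exactly when $\beta\le qr+2r-4$, and (5.5) exactly when $\beta\ge2r$. Hence it is the exponent of a proper hierarchical prior with a minimax predictive density if and only if
$$2r\le\beta\le qr+2r-4.$$
This interval is nonempty for all $q>r\ge2$. $\Box$

**Remark 5.1.** Theorem 5.1 also holds for estimation of $\Theta$ under the loss $\|\widehat\Theta-\Theta\|^2$. The risk of the posterior mean minus that of $X$ is $v_x^2P_{v_x}[2\Delta\ell_{v_x}+\|\nabla\ell_{v_x}\|^2]$. Lemma 5.2 applies unchanged, and in Lemma 5.1 one takes $U=P_{v_x}\ell_{v_x}$. $\Box$

**Remark 5.2.** The priors constructed here match $\rho_\alpha$ up to powers of a logarithm. We have not shown that their factors $\phi_i$ converge, and $\lambda$ has not been tuned for small risk. Also, the exponents of priors that are both hierarchical and minimax are not completely determined. They lie in $\mathcal A\cap2\mathcal B$, and they include $\mathcal A\cap\mathcal B$ and $2(\mathcal A\cap\mathcal B)$. These bounds agree on $\mathcal B$ and on the region where $\alpha_i\ge2(r-i)$ for all $i$, but we do not know whether every point of $\mathcal A\cap2\mathcal B$ is attained. $\Box$
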